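\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Matching Followed by Greedy Switching:\\ Balance in Every Dimension and Its Cost in Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hybrid design of Krieger, Azriel and Kapelner (2020), which pairs $2n$ subjects by optimal nonbipartite matching and then greedily reverses assignments within pairs. Its imbalance has been known only for a single uniform covariate. We prove that the imbalance is $O_p(n^{-1-3/p})$ for any fixed number $p$ of covariates. For $p\ge2$ it suffices to have four moments and a density bounded above and below on some cube. Normal covariates are covered for every $p$. Reversing $2r$ pairs at a time gives $O_p(n^{-1-(2r+1)/p})$. We then show that the design is not as random as matching. For densities bounded above and below on a convex body its accidental bias grows like a power of $n$, and the error due to a fixed smooth response can exceed that of matching by an arbitrarily large factor. Finally, we give a modified design with the same imbalance rate whose mean squared error is at most $1+\varepsilon$ times that of matching, for all responses simultaneously.
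\end{abstract}

\section{Introduction}

Consider an experiment in which $2n$ subjects, each with $p$ covariates measured in advance, are split evenly between treatment and control. The treatment effect is estimated by comparing the two group means. When the response is linear in the covariates, the design should make the \emph{imbalance} $\bar x_T-\bar x_C$ small. When it is nonlinear, it helps to pair similar subjects and treat one in each pair. When it depends on unmeasured variables, the assignment should be as random as possible.

\citet{KAK20}, henceforth KAK20, proposed to meet all three demands at once. They run optimal nonbipartite matching (M) and then apply the greedy switching algorithm (G) of \citet{KAK19} to the within-pair differences. Their case for this design (MG) has three parts: the gains in balance from M and G multiply, nonlinear responses are handled as well as by M, and MG is as random as M. They derived the first part for one uniform covariate, obtaining the rate $n^{-4}$, and left other distributions and $p>1$ open. The obstacle is that the differences produced by an optimal matching are dependent, and for $p>1$ no usable description of their joint law is available.

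We address all three parts. Our main result, Theorem~\ref{thm:main}, shows that the gains multiply in every dimension and for very general distributions. It concerns the greedy algorithm itself, with the sample Mahalanobis distance used in both stages. Theorem~\ref{thm:random} shows that the second part holds in order of magnitude but can fail by any constant factor, and that the third part fails for Efron's measure of randomness. Theorem~\ref{thm:repair} shows that a modified design (MRG) has all three properties. Table~\ref{tab} summarizes.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
Design & Imbalance & Error from a Lipschitz response & Accidental bias\\ \hline
M & $n^{-1/2-1/p}$ & $n^{-1/2-1/p}$ & $2$\\
MG & $n^{-1-3/p}$ & $n^{-1/2-1/p}$ & at least $n^{c}$\\
MRG & $n^{-1-3/p}$ & $n^{-1/2-1/p}$ & at most $2+\varepsilon$
\end{tabular}
\caption{Results for a density bounded above and below on a convex body. The first two columns are $O_p$ rates.}
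\label{tab}
\end{table}

\section{Methodology}

\subsection{Setup and Assumptions}

Let $N=2n$ with $n$ even. The covariates $X=(x_1,\dots,x_N)$ are iid in $\reals^p$ with density $f$, and $p$ is fixed. An assignment is a vector $w\in\{-1,+1\}^N$. With responses $y_i=\beta_Tw_i+\mu(x_i)+\mathcal E_i$, the estimator $w^\top y/N$ has error $w^\top\mu/N+w^\top\mathcal E/N$. Here we identify a function with its vector of values. For independent mean-zero noise, only the first term has a mean square that depends on the design. The \emph{accidental bias} \citep{Efron} is the largest eigenvalue of $\E[ww^\top\mid X]$.

Write $|v|$ for the Euclidean norm and $\|v\|^2=v^\top\hat\Sigma^{-1}v$ for the squared Mahalanobis norm, where $\hat\Sigma$ is the sample covariance matrix. The inner product of the latter is $\ip{\cdot}{\cdot}$. The optimal matching $\M$ minimizes
\[
\cost(\M)=\sum_{\{i,j\}\in\M}\|x_i-x_j\|^2 .
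\]
It is almost surely unique for $n>p$, because the difference of two costs is a nonzero rational function of $X$. The partner of $i$ is $\M(i)$.

For a pair $e=\{i,j\}$ with $i<j$, put $\Delta_e=x_i-x_j$ and call $|\Delta_e|$ its \emph{length}. Its \emph{type} is $z_e=w_i$, which records whether it is assigned T/C or C/T. The treated-minus-control difference is $D_e=z_e\Delta_e$, and
\[
t=\sum_eD_e=n(\bar x_T-\bar x_C).
\]
We use the length scales $h=N^{-1/p}$ and $h_*=h(\log N)^{1/p}$, and the following assumptions.
\begin{enumerate}
\item[(A1)] Second moments are finite, and $0<f_0\le f\le f_1<\infty$ on some cube $Q$.
\item[(A2)] $\sum_e|\Delta_e|^2=o_p(Nh)$.
\item[(A3)] $\sum_e|\Delta_e|^2=O_p(Nh^2)$ and $\max_e|\Delta_e|=o_p(\sqrt Nh)$.
\end{enumerate}
Clearly (A3) implies (A2). We call $f$ \emph{regular} if its support is a compact convex set on which $f$ lies between two positive constants.

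\begin{proposition}\label{prop}
Assumption (A2) holds if $p\ge2$ and $\E|x_1|^4<\infty$, or if $p=1$ and $f$ is normal. Assumption (A3) holds if $f$ is regular, or if $p\ge3$ and $\E|x_1|^q<\infty$ for some $q>2p/(p-2)$.
\end{proposition}

Proofs not given in the text are in the Supporting Information. All our designs are affine invariant, so we may assume that $x_1$ has mean zero and identity covariance. Then the event
\[
\G=\{|\bar x|\le1,\text{ and }0.9|v|\le\|v\|\le1.1|v|\text{ for all }v\}
\]
holds \emph{whp}, meaning with probability tending to one. Constants $c,C>0$ may change from line to line. They never depend on $N$ or on the parameter $K$ introduced below.

\subsection{Previous Literature}

Two lines of work meet here. On the matching side, \citet{Greevy} introduced optimal nonbipartite matching as a design, and \citet{Kallus} connected it to Lipschitz responses. \citet{Cyt26} shows that $n^{-1/2-1/p}$ is a lower bound on the worst-case root mean square of $w^\top\mu/N$ over Lipschitz responses. He also shows that independently randomized pairs cannot improve on this order even for linear responses.

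On the side of imbalance optimization, \citet{MR} and \citet{LDR} analyzed rerandomization, and \citet{ZL} accelerated it with random switches. \citet{KAK19} obtained the rate $n^{-1-2/p}$ for G. The differencing method of \citet{KK}, extended to vectors by \citet{TMR}, reaches imbalances smaller than any power of $n$. It does not keep the optimal pairs, and those papers give no guarantee on the covariance of the assignment.

Among hybrids, \citet{Cyt24} gives first-order asymptotics for rerandomization within matched groups. \citet{Cyt26} combines matching with the Gram--Schmidt walk of \citet{HSSZ}. The guarantee for that walk bounds $t$ in terms of the longest input vector, so on pair differences it yields at best the imbalance $n^{-1-1/p}$. Theorem~\ref{thm:repair} gives a comparable covariance guarantee together with any prescribed power of $n$. We know of no analysis of the imbalance of MG beyond the uniform case in KAK20, which rests on the exponential representation of uniform spacings.

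We borrow three ideas. Our double counting is a continuous version of the switching method of \citet{MW}. Our bound on near ties between matchings is an isolation argument in the style of \citet{BV}. The angle argument in Lemma~\ref{lem:cone} is familiar from Euclidean optimization \citep{CKT}.

\subsection{The Algorithms}

Design M chooses the treated member of each pair by independent fair coins.

Design MG$_r$ starts from an assignment $w^0$ that is uniform among those with $n/2$ pairs of each type. A \emph{switch} reverses $r$ pairs of each type, which replaces $t$ by $t-2\sum D_e$ with the sum over those pairs. Each step makes the switch that minimizes the new $\|t\|$, breaking ties by a fixed order on the labels. The algorithm stops when no switch lowers $\|t\|$. The design MG of KAK20 is MG$_1$. We order the two members of a pair by label, which makes sense for every $p$; the univariate calculation in KAK20 orders them by value.

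Design MRG$_r$ has a parameter $\omega\in(0,1)$ and three stages after matching.
\begin{enumerate}
\item Draw from M until $\|t\|\le\omega\sqrt Nh$. If $N$ draws all fail, keep the last.
\item Visit $\lfloor\sqrt{\omega n}\rfloor$ pairs, drawn at random without replacement. Reverse each one if doing so lowers $\|t\|$.
\item Put each pair in a \emph{pool} independently with probability $\omega$. Reverse the best set of $2r$ pairs in the pool, if this lowers $\|t\|$.
\end{enumerate}
For fixed $r$ this takes polynomial time. All three designs give $w$ and $-w$ the same probability, so the estimator is unbiased.

We will often use the following \emph{coin property}. Condition on the unordered set of covariate values. The labels are then a uniform permutation. Hence, in the initial assignment of MG$_r$ as well as under M, the treated members are chosen by independent fair coins that are also independent of the types. In particular, the conditional mean of the initial $\|t\|^2$ is $\cost(\M)$.

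\subsection{Theoretical Investigation of MG and MRG}

\subsubsection{Imbalance}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2) and fix $r\ge1$. Under MG$_r$,
\[
|\bar x_T-\bar x_C|=O_p\big(n^{-1-(2r+1)/p}\big).
\]
In particular, MG has imbalance $O_p(n^{-1-3/p})$.
\end{theorem}

Thus matching improves the rate of G by the factor $n^{-1/p}$. For $p=1$, no moment condition of finite order can replace (A2). Indeed, suppose $\PP(x_1>x)=x^{-\alpha}$ for $x\ge1$. With probability $3^{-\alpha}$ the largest value is at least three times the second largest, $x_{(N-1)}$. On that event every assignment that respects the pairs has $|t|\ge x_{(N-1)}$, which is of order $n^{1/\alpha}$.

Put $\delta=N^{-(2r+1)/p}$, so that the claim is $t=O_p(\delta)$. We first show that the algorithm brings $\|t\|$ down to a small multiple of $h$. We then show that one more step reaches order $\delta$. If that step fails, there are many ways to perturb a few subjects so that it would succeed. From the perturbed data one can nearly identify one of the subjects that were moved. Comparing the two counts bounds the probability of failure.

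Say that there is a \emph{supply of size $m$ at scale $\ell$} if, for every $u$ with $\|u\|=1$, the initial assignment has at least $m$ pairs of each type with
\[
\ip{u}{D_e}\ge\ell\qquad\text{and}\qquad\|D_e\|\le B\ell .
\]
Here $B\ge1$ is a constant, fixed in the next lemma.

\begin{lemma}\label{lem:supply}
There are $B$ and $\kappa>0$, depending only on $p$, such that under (A1) the following hold whp. For each fixed $a>0$ there is a supply of size $c(a)N$ at scale $ah$. There is also a supply of size $N^{0.9}$ at scale $\kappa f_1^{-1/p}h_*$.
\end{lemma}

\begin{lemma}\label{lem:descent}
Let $C_0=8rB^2$. Suppose there is a supply of size $m$ at scale $\ell$, and that MG$_r$ has so far used fewer than $m-2r$ pairs.
\begin{enumerate}
\item[(a)] If $\|t\|\ge C_0\ell$, the next step lowers $\|t\|$ by at least $\ell$.
\item[(b)] If the next step uses a pair with $\|D_e\|\le\ell/2$, it ends with $\|t\|\le C_0\ell$.
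\end{enumerate}
\end{lemma}

\begin{proof}
For $u=t/\|t\|$ and any $v$,
\begin{equation}\label{eq:step}
\|t-v\|\le\|t\|-\ip uv+\frac{\|v\|^2}{2\|t\|}.
\end{equation}
For (a), switch $2r$ unused supply pairs for the direction $u$. Then $\ip uv\ge4r\ell$ and $\|v\|\le4rB\ell$, so $\|t\|$ falls by at least $3r\ell$. The greedy step does at least as well.

For (b), suppose the step ends at $t'$ with $\|t'\|>C_0\ell$, and let $u=t'/\|t'\|$. In the switch, replace $e$ by a further unused supply pair $\tilde e$ of the same type. The result is $t'-v$ with $v=2(D_{\tilde e}-D_e)$. Since $\ip uv\ge\ell$ and $\|v\|\le3B\ell$, Equation~\ref{eq:step} gives $\|t'-v\|<\|t'\|$. This contradicts the greedy choice.
\end{proof}

Next we define the perturbation. Index the coordinates of $\reals^{p+2}$ by $0,\dots,p+1$. Let $q_0$ be the unit vector proportional to $(p+1,-1,\dots,-1)$. Let $q_1,\dots,q_p$ be an orthonormal basis of the vectors that sum to zero and vanish in coordinate $0$. For $\theta\in\reals^p$ put
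\[
O(\theta)=\exp\Big\{\sum_{a=1}^p\theta_a\big(q_0q_a^\top-q_aq_0^\top\big)\Big\}.
\]
This matrix is orthogonal a fixes the all-ones vector. For a tuple $S=(i_0,\dots,i_{p+1})$ of distinct subjects, let $X_S$ be the $(p+2)\times p$ matrix of their covariates. The \emph{rotation} $R_{S,\theta}$ replaces $X_S$ by $O(\theta)X_S$. It preserves Lebesgue measure, $\bar x$ and $\hat\Sigma$. If all subjects in $S$ are treated, it also preserves $\sum_iw_ix_i$.

\begin{lemma}\label{lem:plant}
Assume (A1) and (A2). Fix $\varepsilon>0$ and $\omega\in(0,1]$, and put each pair in a pool independently with probability $\omega$. There are constants $A\ge1$, $\zeta\in(0,1]$ and $c>0$ such that, for each fixed $K$, the following holds with probability at least $1-\varepsilon-o(1)$.

For every vector $\tau$ with $\|\tau\|\le\zeta h$ and every set $F$ of at most $\sqrt N$ pairs, the set of $(S,\theta)$ with $|\theta|\le h$ and the properties below has counting-times-Lebesgue measure at least $cK^pN^{p+1}h^p$.
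\begin{enumerate}
\item[(i)] The subjects in $S$ are initially treated and lie in $Q$ before and after the rotation. The optimal matching is unchanged.
\item[(ii)] Their pairs are not in $F$. These pairs have length at most $Ah$ before the rotation and at most $2Ah$ after it.
\item[(iii)] There are $r$ pairs of each initial type, all in the pool, outside $F$ and of original length at most $Ah$, whose initial differences $D'_e$ in the rotated data satisfy $\|\tau-2\sum D'_e\|<3K\delta$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:supply} and~\ref{lem:plant} hold for the initial assignment of MG$_r$ and also for a draw from M.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\varepsilon$ and take $A,\zeta$ from Lemma~\ref{lem:plant} with $\omega=1$. Put $\ell_1=5Ah$ and $\ell_2=\zeta h/C_0$. Let $t_s$ be the value of $t$ after $s$ steps, held constant once the algorithm stops. Let $\sigma_k$ be the first $s$ with $\|t_s\|\le C_0\ell_k$.

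By the coin property and (A2), $\|t_0\|^2=o_p(Nh)$. As $Nh\ge1$, this gives $\|t_0\|/h=o_p(N)$. By Lemmas~\ref{lem:supply} and~\ref{lem:descent}(a), whp
\[
\sigma_1\le\|t_0\|/\ell_1+1,\qquad \sigma_2-\sigma_1\le H:=\lceil C_0\ell_1/\ell_2\rceil,
\]
and the hypothesis of Lemma~\ref{lem:descent} holds at both scales through step $\sigma_2+1$. Let $\mathcal B$ be the event that all of this holds, that $\G$ and the conclusion of Lemma~\ref{lem:plant} hold, and that $\|t_{\sigma_2+1}\|>3K\delta$. We show that $\PP(\mathcal B)\le CK^{-p}$.

For any $(X,w^0)$, let $W(X,w^0)$ be the set of subjects whose pairs are used in steps $\sigma_1,\dots,\sigma_1+H+1$. It is empty if $\sigma_1=\infty$. Always $|W|\le4r(H+2)$.

Take $(X,w^0)\in\mathcal B$. Let $F$ be the set of pairs of length at most $Ah$ used through step $\sigma_2+1$. By Lemma~\ref{lem:descent}(b) none is used before step $\sigma_1$, so $|F|\le2r(H+2)$. Apply Lemma~\ref{lem:plant} with this $F$ and $\tau=t_{\sigma_2}$. We claim that every $(S,\theta)$ it provides satisfies
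\begin{equation}\label{eq:hit}
S\cap W(R_{S,\theta}X,w^0)\ne\emptyset .
\end{equation}

Compare the runs on the original and rotated data. They have the same pairs, types, norm and $t_0$. Their differences agree except on pairs meeting $S$, and the original run avoids those pairs through step $\sigma_2+1$. So, up to that step, the runs coincide until the rotated run first uses a pair meeting $S$. This happens at some step $s\le\sigma_2+1$. Otherwise, at step $\sigma_2+1$ the switch in (iii) would be available, and it is strictly better than stopping and than every switch that avoids $S$.

The supply at scale $\ell_1$ is unaffected by the rotation, and pairs meeting $S$ have norm at most $2.2Ah\le\ell_1/2$. By Lemma~\ref{lem:descent}(b), the hitting time $\sigma_1'$ of the rotated run is at most $s$. Also $\sigma_1'\ge\min(s,\sigma_1)$, since the runs agree before step $s$. Hence $\sigma_1'\le s\le\sigma_1'+H+1$, which proves Equation~\ref{eq:hit}.

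The density of $(X,w^0)$ is $\binom n{n/2}^{-1}\prod_if(x_i)$ whenever $w^0$ is an admissible start for the optimal matching of $X$. Under (i), the rotation therefore changes this density by a factor of at most $(f_1/f_0)^{p+2}$. Changing variables for each fixed $(S,\theta)$ gives
\begin{align}
cK^pN^{p+1}h^p\,\PP(\mathcal B)
&\le\sum_S\int_{|\theta|\le h}\PP\big(\text{(i) and Equation~\ref{eq:hit} hold}\big)\,d\theta\notag\\
&\le\Big(\frac{f_1}{f_0}\Big)^{p+2}\sum_S\int_{|\theta|\le h}\PP\big(S\cap W(X,w^0)\neq\emptyset\big)\,d\theta
\;\le\;CN^{p+1}h^p.\label{eq:count}
\end{align}
The last inequality holds because only $O(N^{p+1})$ tuples meet a set of bounded size. Since $\|t_s\|$ never increases, the final value satisfies
\[
\limsup_{N\to\infty}\PP(\|t\|>3K\delta)\le\varepsilon+C(\varepsilon)K^{-p}.
\]
Let $K\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsubsection{Degree of Randomness}

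KAK20 argue that MG is as random as M because it reverses few pairs. The number is indeed small. However, the reversals are concentrated on the longest pairs, and this has consequences.

\begin{theorem}\label{thm:random}
Under MG the following hold.
\begin{enumerate}
\item[(a)] Let $f$ be regular and $\mu(x)=\gamma^\top x+g(x)$ with $g$ being $L$-Lipschitz. Then, with constants that do not depend on $\gamma$ or $g$,
\[
w^\top\mu/N=O_p\big(|\gamma|\,n^{-1-3/p}+L\,n^{-1/2-1/p}\big).
\]
\item[(b)] If $f$ is regular, there is $c>0$ such that whp the accidental bias is at least $n^c$.
\item[(c)] For every $p$ and $T$ there are a regular $f$ and a smooth $g$ such that, for all large $n$,
\[
\E_{MG}(w^\top g)^2> T\,\E_M(w^\top g)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be regular. Choose any cube satisfying (A1) and put $\ell=\kappa f_1^{-1/p}h_*$. Let $\mathcal L$ be the set of pairs with $\|\Delta_e\|>\ell/2$. By Lemma~\ref{lem:tail} in the Supporting Information, whp all lengths are at most $Ch_*$ and $|\mathcal L|\le N^{1-c}$. By (A3), $\|t_0\|=O_p(\sqrt Nh)$. We first show that
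\begin{equation}\label{eq:flips}
\text{MG uses $O_p(\sqrt Nh/h_*)$ pairs, of which $O_p(\log N)$ lie outside $\mathcal L$.}
\end{equation}
By Lemmas~\ref{lem:supply} and~\ref{lem:descent}, it takes $O_p(\sqrt Nh/h_*)$ steps to reach $\|t\|\le C_0\ell$. All but the last of these use only $\mathcal L$. By the proof of Theorem~\ref{thm:main}, with probability as close to one as we wish, $O(h_*/h)$ further steps reach $\|t\|\le3K\delta$ for a suitable $K$. Every later switch has $\|D_e+D_{e'}\|\le3K\delta$. Lemma~\ref{lem:count}, with $m=2$ and lengths at most $Ch_*$, shows that only $O_p(\log N)$ pairs can take part in such switches. This proves Equation~\ref{eq:flips}.

(a) By the coin property, $w^{0\top}g=O_p(L\sqrt Nh)$. Each reversal changes $w^\top g$ by at most $CLh_*$, so by Equation~\ref{eq:flips} the same bound holds at the end. Theorem~\ref{thm:main} handles the linear part.

(b) Write $D_{e,1}$ for the first coordinate of $D_e$. The supply at scale $h$ provides $cN$ pairs outside $\mathcal L$ with $|D_{e,1}|\ge h/2$. We use the inequality of \citet{Erdos}: a sum with independent fair signs and at least $m$ terms of size at least $a$ lies in a given interval of length $a$ with probability at most $m^{-1/2}$. By the coin property, whp the initial assignment has
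\[
\Big|\sum_{e\notin\mathcal L}D_{e,1}\Big|\ge\sqrt Nh/\log N .
\]
By Equation~\ref{eq:flips}, the algorithm changes this sum by only $O_p(h_*\log N)$. The final sum over all pairs is $O_p(\delta)$. Hence whp the final assignment has $|\sum_{e\in\mathcal L}D_{e,1}|\ge\sqrt Nh/(2\log N)$. Whp over $X$, the conditional probability of this event is at least $1/2$.

Now $\sum_{e\in\mathcal L}D_{e,1}=w^\top v$, where $v$ has entries $\pm\Delta_{e,1}/2$ on each pair in $\mathcal L$ and zeros elsewhere. The vector $v$ depends only on $X$, and $|v|^2\le CN^{1-c}h_*^2$. So $\E[(w^\top v)^2\mid X]/|v|^2$ is at least $N^c$ divided by a power of $\log N$.

(c) On $[-\sqrt3,\sqrt3]^p$, let $f$ equal $\eta$ on the ball $\{|x|\le a\}$ and be constant elsewhere. For small $a$ the covariance is close to the identity, so $\G$ fails with exponentially small probability. Let $g$ be smooth and $10$-Lipschitz, equal to the first coordinate on $\{|x|\le2a\}$ and to zero on $\{|x|\ge3a\}$.

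By the last assertion of Lemma~\ref{lem:tail}, whp every pair with a member outside $\{|x|\le2a\}$ has length at most $C_1h_*$, where $C_1$ depends only on $p$. Apply Equation~\ref{eq:flips} with a cube inside $\{|x|\le a\}$, so that $\ell=\kappa\eta^{-1/p}h_*$. Fix $\eta$ so small that $\ell>3C_1h_*$. Then all pairs in $\mathcal L$ lie where $g$ is the first coordinate, and therefore
\[
w^\top g=w^{0\top}g-t_{0,1}+o_p(\sqrt Nh).
\]
Use the supply at scale $h$ in a cube away from the origin, together with Erd\H os's inequality. This gives $c_2>0$, depending only on $p$, with $\PP(|t_{0,1}|\ge c_2\sqrt Nh)\ge3/4$ for large $N$. Lemma~\ref{lem:tail} with $U=\{|x|\le3a\}$ gives
\[
\E(w^{0\top}g)^2=\E_M(w^\top g)^2\le C(\eta)\,a^pNh^2 .
\]
For small $a$, Chebyshev's inequality then shows that $|w^\top g|\ge c_2\sqrt Nh/2$ with probability at least $1/2-o(1)$. Thus $\E_{MG}(w^\top g)^2\ge c_2^2Nh^2/10$, and the ratio of the two mean squares exceeds $T$ once $a$ is small enough.
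\end{proof}

MRG avoids this behavior by spreading its reversals over randomly chosen pairs.

\begin{theorem}\label{thm:repair}
Assume (A1) and (A3). Fix $r\ge1$ and a sufficiently small $\omega>0$. Then MRG$_r$ has imbalance $O_p(n^{-1-(2r+1)/p})$. Moreover, whp over $X$,
\[
\E_{MRG}\big[(w^\top v)^2\mid X\big]\le\big(1+6\sqrt{r\omega}\big)^2\,\E_M\big[(w^\top v)^2\mid X\big]\qquad\text{for all }v\in\reals^N .
\]
In particular, its accidental bias is at most $2(1+6\sqrt{r\omega})^2$.
\end{theorem}

\begin{proof}
Put $a_e=\Delta_e/(\sqrt Nh)$. By (A3) and the supply at scale $h$, we may discard an event of arbitrarily small probability and assume that
\[
\max_e|a_e|\to0,\qquad cI\preceq\sum_ea_ea_e^\top\preceq CI,\qquad\hat\Sigma\to I .
\]
By the central limit theorem, the acceptance probability in stage 1 is bounded below. The chance that all $N$ draws fail is thus exponentially small, and is negligible in what follows.

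\emph{Covariance.} Under M the types are independent fair signs. So it suffices to bound $\E[(u^\top z)^2\mid X]$ for unit vectors $u\in\reals^n$. We first show that it is at most $1+o(1)$ after stage 1, along any sequence of such $X$ and $u$.

Split $u=u'+u''$, where $u'$ keeps the entries exceeding $\max_e|a_e|^{1/2}$ in absolute value. There are at most $1/\max_e|a_e|$ of them, so their contribution to $\sum z_ea_e$ tends to zero in $L^2$. After this contribution is removed, $u'^\top z$ is independent of $(u''^\top z,\sum z_ea_e)$. Along a subsequence, the latter converges to a centered Gaussian vector $(U,V)$ with $V$ nondegenerate, and acceptance becomes the event $\{|V|\le\omega\}$. Fourth moments are bounded, so second moments pass to the limit. It remains to see that $\E[U^2\mid|V|\le\omega]\le\E U^2$.

Now $U$ is a linear function of $V$ plus an independent term. In the principal axes of $V$, the conditional cross moments vanish by symmetry. Each conditional second moment is at most the unconditional one, because $\PP(|V|\le\omega\mid V_j)$ decreases in $V_j^2$. This proves the bound for stage 1.

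Let $m=\lfloor\sqrt{\omega n}\rfloor$. Stage 2 changes $u^\top z$ by at most $2\sum_{\text{visited}}|u_e|$, whose mean square is at most $4(m/n+m^2/n)\le8\omega$. Stage 3 changes it by at most $2(2r\sum_{\text{pool}}u_e^2)^{1/2}$, whose mean square is $8r\omega$. Minkowski's inequality gives the stated bound.

\emph{Imbalance.} On acceptance, the law of the stage 1 assignment is at most a constant times that of a draw from M. We may therefore start from M and restrict to the event $\|t_0\|\le\omega\sqrt Nh$.

Let $\ell$ be a fixed multiple of $h$, and suppose $\|t\|\ge C_0\ell$. By Equation~\ref{eq:step}, reversing one supply pair for the current direction lowers $\|t\|$ by at least $\ell$. Since $m=o(N)$, each visit meets such a pair with conditional probability bounded below. Take $\ell=h$ first. If $\omega$ is small, then $cmh>\omega\sqrt Nh$, so whp the first $m/2$ visits reach $\|t\|\le C_0h$. Taking $\ell=\zeta h/C_0$, whp the remaining visits reach $\|t\|\le\zeta h$.

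Apply Lemma~\ref{lem:plant} with $\tau$ equal to this $t$ and $F$ the set of visited pairs. Hold the visit list and the pool fixed. The rotations then leave stage 2 unchanged. If stage 3 ends with $\|t\|>3K\delta$ on the original data, then by (iii) it must use a pair meeting $S$ on the rotated data. So Equations~\ref{eq:hit} and~\ref{eq:count} hold, with $W$ the set of at most $4r$ subjects used in stage 3. We conclude as in Theorem~\ref{thm:main}.
\end{proof}

\section{Concluding Remarks}

The gains from matching and greedy switching multiply in every dimension, under weak conditions on the covariate distribution. The greedy rule does not preserve the randomness of matching, because it asks a few long pairs to cancel the imbalance of all the others. Removing most of the imbalance at random before one greedy step keeps the rate, and costs at most a factor $1+\varepsilon$ relative to matching for any response. When the responses contain independent noise, all these comparisons concern the second-order part of the mean squared error.

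Several questions remain. Theorem~\ref{thm:main} is an upper bound, as is the result of KAK20, and we have not proved a matching lower bound. The exponent does agree with the resolution of the algorithm. For regular $f$, Lemmas~\ref{lem:count} and~\ref{lem:tail} show that whp no switch moves $t$ by less than $\delta/(\log N)^{2r}$. We have also not determined the best exponent in Theorem~\ref{thm:random}(b). Finally, our constants deteriorate quickly with $p$, so growing dimension would need a different analysis.

\begin{thebibliography}{99}\small
\bibitem[Beier and V\"ocking(2006)]{BV} Beier, R. and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 855--881.
\bibitem[Chandra et al.(1999)]{CKT} Chandra, B., Karloff, H. and Tovey, C. (1999). New results on the old $k$-opt algorithm for the traveling salesman problem. \emph{SIAM J. Comput.} 28, 1998--2029.
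\bibitem[Cytrynbaum(2024)]{Cyt24} Cytrynbaum, M. (2024). Finely stratified rerandomization designs. arXiv:2407.03279.
\bibitem[Cytrynbaum(2026)]{Cyt26} Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
\bibitem[Efron(1971)]{Efron} Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58, 403--417.
\bibitem[Erd\H{o}s(1945)]{Erdos} Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.
\bibitem[Greevy et al.(2004)]{Greevy} Greevy, R., Lu, B., Silber, J. H. and Rosenbaum, P. (2004). Optimal multivariate matching before randomization. \emph{Biostatistics} 5, 263--275.
\bibitem[Harshaw et al.(2024)]{HSSZ} Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.} 119, 2934--2946.
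\bibitem[Kallus(2018)]{Kallus} Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{J. R. Stat. Soc. B} 80, 85--112.
\bibitem[Karmarkar and Karp(1982)]{KK} Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, University of California, Berkeley.
\bibitem[Krieger et al.(2019)]{KAK19} Krieger, A. M., Azriel, D. and Kapelner, A. (2019). Nearly random designs with greatly improved balance. \emph{Biometrika} 106, 695--701.
\bibitem[Krieger et al.(2020)]{KAK20} Krieger, A. M., Azriel, D. and Kapelner, A. (2020). Better experimental design by hybridizing binary matching with imbalance optimization. arXiv:2012.03330.
\bibitem[Li et al.(2018)]{LDR} Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proc. Natl. Acad. Sci.} 115, 9157--9162.
\bibitem[McKay and Wormald(1990)]{MW} McKay, B. D. and Wormald, N. C. (1990). Uniform generation of random regular graphs of moderate degree. \emph{J. Algorithms} 11, 52--67.
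\bibitem[Morgan and Rubin(2012)]{MR} Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.
\bibitem[Steele(1997)]{Steele} Steele, J. M. (1997). \emph{Probability Theory and Combinatorial Optimization}. SIAM.
\bibitem[Turner et al.(2020)]{TMR} Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. \emph{Conference on Learning Theory}.
\bibitem[Zhu and Liu(2023)]{ZL} Zhu, K. and Liu, H. (2023). Pair-switching rerandomization. \emph{Biometrics} 79. arXiv:2103.13051.
\end{thebibliography}

\appendix
\section*{Supporting Information}

\subsection*{Three Basic Estimates}

\begin{lemma}\label{lem:cone}
There is $b=b(p)$ such that a set of Mahalanobis diameter at most $d$ contains at most $b$ subjects whose partners are at Mahalanobis distance at least $2d$. On $\G$ the same holds for Euclidean distances, with $3d$ in place of $2d$.
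\end{lemma}

\begin{proof}
Let $u,v$ be the vectors from two such subjects to their partners, with $\|u\|\ge\|v\|\ge2d$. Suppose their angle is at most $30^\circ$, so that $\|u-v\|\le\|u\|$. Pairing the two subjects with each other, and likewise their partners, changes the cost by at most
\[
d^2+(\|u-v\|+d)^2-\|u\|^2-\|v\|^2\le2d^2+2d\|u\|-\sqrt3\,\|u\|\|v\|<0 .
\]
So all these angles exceed $30^\circ$, which bounds the number of vectors.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $m$. Consider sequences of $m$ disjoint ordered pairs $(i_k,j_k)$ of subjects, matched or not, that lie in a region where $f\le f_1$ and have $|x_{i_k}-x_{j_k}|\le\ell$. The expected number of such sequences with $|\sum_k\alpha_k(x_{i_k}-x_{j_k})|\le\rho$ for some nonzero $\alpha\in\{-1,0,1\}^m$ is at most $CN^m(N\ell^p)^{m-1}N\rho^p$.
\end{lemma}

\begin{proof}
There are at most $3^mN^{2m}$ choices of $\alpha$ and the subjects. Integrating first over one $x_{j_k}$ with $\alpha_k\ne0$ gives a factor $C\rho^p$. Each other $x_{j_k}$ then gives a factor $C\ell^p$.
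\end{proof}

\begin{lemma}\label{lem:tail}
Let $f$ be regular, $U$ a Borel set and $\ell\ge0$. The expected number, on $\G$, of pairs with a member in $U$ and length at least $\ell$ is at most $CN\vol(U)\exp\{-c(\ell/h)^p\}$. The constants depend only on the support and the two bounds on $f$. Moreover, if $f\ge f_2$ at all points of the support within some fixed distance of $U$, then whp all pairs meeting $U$ have length at most $C_1h_*$, with $C_1$ depending only on $f_2$ and the support.
\end{lemma}

\begin{proof}
Let a pair have difference $v$ and midpoint $o$, and let $\{x,x'\}$ be another pair. Neither of the two ways of rematching these four subjects lowers the cost. Adding the two resulting inequalities gives
\[
\|x-o\|^2+\|x'-o\|^2\ge\|v\|^2/2 .
\]
So $\|x-o\|\le\|v\|/8$ implies $\|x-x'\|\ge\|v\|/2$. By Lemma~\ref{lem:cone}, on $\G$ the Euclidean ball of radius $|v|/10$ about $o$ contains at most $b$ subjects. By convexity of the support this ball has mass at least $c|v|^p$. Given the two endpoints, the event therefore has probability at most $Ce^{-cN|v|^p}$. The expected number of pairs in question is thus at most
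\[
CN^2\vol(U)\int_{|v|\ge\ell}e^{-cN|v|^p}\,dv,
\]
which is the first assertion. In particular, whp all lengths are $O(h_*)$. For pairs that short which meet $U$, the ball lies where $f\ge f_2$ or outside the support. Repeating the calculation with $f_2$ gives the last assertion.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop}}

The regular case follows from Lemma~\ref{lem:tail}.

Let $p\ge2$ and $\E|x_1|^q<\infty$. Any $m$ points in a cube of side $R$ can be ordered so that the squared distances between consecutive points sum to at most $CR^2m^{1-2/p}$. To see this, order them along a $1/p$-H\"older space-filling curve \citep{Steele} and use H\"older's inequality.

Apply this within the unit ball and within each shell $2^{j-1}<|x|\le2^j$. Then pair the leftover points, at most one from each of these sets, in order of $j$. Shell $j$ has $O_p(N)2^{-qj}$ points, uniformly in $j$, and $R:=\max_i|x_i|=o_p(N^{1/q})$. By optimality of $\M$, on $\G$,
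\[
\sum_e|\Delta_e|^2\le O_p(N^{1-2/p})\Big(1+\sum_{j\ge1:\,2^{j-1}<R}2^{j(2-q+2q/p)}\Big).
\]
For $q=4$ this is $o_p(N^{1/2})$ if $p<4$ and $O_p(N^{1-2/p}\log N)$ if $p\ge4$, which gives (A2). For $p\ge3$ and $q>2p/(p-2)$, the series converges and $R=o_p(\sqrt Nh)$, which gives (A3).

Finally, let $p=1$ and let $f$ be normal. Its hazard rate $\lambda$ increases to infinity. By R\'enyi's representation of exponential order statistics, the $k$th gap from the top is at most $E_k/(k\lambda(x_{(N-k)}))$, with $E_k$ iid standard exponential. The factors $\lambda(x_{(N-k)})$ are whp bounded below for $k\le n$, and they diverge for each fixed $k$. Since $\sum_kE_k^2/k^2$ has finite mean, the squared gaps in the upper half sum to $o_p(1)$. The lower half is symmetric. \qed

\subsection*{Proof of Lemma~\ref{lem:supply}}

Let $\ell$ be either scale, and let $\nu$ range over a fixed $1/10$-net of the Euclidean unit sphere. Put $d=2(b+2)\ell$. Place at least $c\ell^{-p}$ disjoint cubes of side $10d$ in $Q$. Call such a cube, with center $o$, \emph{successful} if it contains exactly $b+2$ subjects, one within $\ell/10$ of each point $o+2j\ell\nu$ for $1\le j\le b+2$. For large $N$ this has probability at least
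\[
c\,(N\ell^p)^{b+2}\exp\{-2f_1N(10d)^p\}.
\]
So the expected number of successful cubes is at least $c(a)N$ at the first scale. At the second scale it is at least $N^{0.94}$, if $\kappa=\kappa(p)$ is small. Moving one subject changes the count by at most two, so its variance is $O(N)$ by the Efron--Stein inequality. Hence whp it is at least half its mean.

The subjects of a successful cube form a set of diameter at most $d$, and all other subjects are more than $3d$ away. On $\G$, Lemma~\ref{lem:cone} forces two of them to be matched to each other. Suitably oriented, their difference $v$ is within $\ell/5$ of $2j\ell\nu$ for some $j\ge1$, and $\|v\|\le B\ell$ with $B=3(b+2)$. By the coin property, for each type, whp at least a fifth of these pairs have that type and satisfy $D_e=v$.

Given $u$ with $\|u\|=1$, we have $\ip uv=\xi^\top v$ for $\xi=\hat\Sigma^{-1}u$, and $|\xi|\ge0.9$. Choosing $\nu$ within $1/10$ of $\xi/|\xi|$ gives $\ip uv\ge\ell$. \qed

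\subsection*{Proof of Lemma~\ref{lem:plant}}

Fix disjoint closed cubes $Q_0,\dots,Q_{p+1}$ in the interior of $Q$, such that any points chosen one from each of $Q_1,\dots,Q_{p+1}$ are affinely independent. By (A2) there is $\epsilon_N\to0$ such that $\G'=\G\cap\{\cost(\M)\le\epsilon_NNh\}$ holds whp. We work on $\G'$.

\emph{Step 1: many pairs are short.} Whp each $Q_a$ contains at least $cN$ subjects. It can be covered by $CN/A^p$ sets of diameter $Ah/3$. By Lemma~\ref{lem:cone}, we can fix $A$ so large that at least half of these subjects are in pairs of length at most $Ah$.

\emph{Step 2: many subjects are stable.} Call a subject $i$ in $\bigcup_aQ_a$ \emph{stable} if its pair has length at most $Ah$ and every matching $\M'$ satisfies
\begin{equation}\label{eq:stable}
\cost(\M')-\cost(\M)\ge\eta h\,|x_{\M'(i)}-x_{\M(i)}| .
\end{equation}
Here $\eta\in(0,1)$ is a constant. We claim that the probability that $\G'$ holds, and that $i$ lies in $\bigcup_aQ_a$ and has a pair of length at most $Ah$ but is not stable, is at most $C\eta$ for large $N$.

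Let $j=\M(i)$. By a union bound over $j$ and $k$, the probability that some $k\ne i,j$ has $|x_k-x_j|\le\eta h$ is at most $C\eta^p$. Exclude this case.

Condition on all other subjects and on the cell containing $x_i$ in a fixed grid of side $h$. Let $\|\cdot\|_0$ be the Mahalanobis norm computed with $x_i$ replaced by the center of that cell. This changes $\hat\Sigma$ by $O(h/N)$, so it changes every cost by a factor $1+O(h/N)$. For $k\ne i$ put
\[
G_k(x)=\|x-x_k\|_0^2+m_k,
\]
where $m_k$ is the least $\|\cdot\|_0$-cost of matching all subjects other than $i$ and $k$. These functions are fixed by the conditioning. The difference $G_j-G_k$ is affine, and its gradient has length at least $|x_k-x_j|$.

Since $(h/N)\cost(\M)=o(h^2)$, we have $G_j(x_i)\le\cost(\M)+o(h^2)$, and $G_k(x_i)\ge\cost(\M)-o(h^2)$ for all $k$. As $|x_k-x_j|>\eta h$, for large $N$ the point $x_i$ lies in the convex set
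\[
P_j=\big\{x:\ |x-x_j|\le Ah,\ \ G_j(x)-G_k(x)\le\eta h|x_k-x_j|\text{ for all }k\ne i,j\big\}.
\]
If Equation~\ref{eq:stable} fails for $\M'$, the same comparison gives $G_j(x_i)-G_k(x_i)\ge-3\eta h|x_k-x_j|$ for $k=\M'(i)$. Then $x_i$ is within $4\eta h$ of the boundary of $P_j$.

A convex subset of a ball has surface area at most that of the ball. So this boundary layer has volume at most $C\eta h(Ah)^{p-1}$. Summing over the $N$ choices of $j$ and the $O(A^p)$ grid cells within $Ah$ of $x_j$ proves the claim. By Markov's inequality we can fix $\eta$ so that, with probability at least $1-\varepsilon-o(1)$, each $Q_a$ contains at least $cN$ stable subjects.

\emph{Step 3: small rotations keep the matching.} Let $S$ consist of stable subjects $i_a\in Q_a$. For large $N$ no two of them are partners. Let $|\theta|\le\theta_0h$ with $\theta_0\le1$, and let $u_i$ be the displacement of $i\in S$ under the rotation. Then $|u_i|\le C\theta_0h$. The norm is unchanged, so $\cost(\M')-\cost(\M)$ changes by
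\[
2\sum_{i\in S}\ip{u_i}{x_{\M(i)}-x_{\M'(i)}}-2\sum_{\{i,k\}\in\M',\ i,k\in S}\ip{u_i}{u_k}.
\]
For a term of the second sum, $|x_{\M(i)}-x_{\M'(i)}|$ is bounded below, because the cubes are disjoint. The whole change is therefore at most $C\theta_0h\sum_{i\in S}|x_{\M(i)}-x_{\M'(i)}|$ in absolute value. By Equation~\ref{eq:stable}, we can fix $\theta_0$ so small that this is at most half of $\cost(\M')-\cost(\M)$, and that $|u_i|\le h$. Then $\M$ remains optimal, and the pairs meeting $S$ have length at most $2Ah$.

The displacement of $i_0$ is a smooth function of $\theta$:
\[
u_{i_0}(\theta)=\sqrt{\tfrac{p+1}{p+2}}\,\sum_{a=1}^p\theta_aX_S^\top q_a+O(|\theta|^2).
\]
By the choice of cubes, the vectors $X_S^\top q_a$ form a basis of $\reals^p$, uniformly over $S$. By the inverse function theorem there is $c_1>0$ such that, for large $N$, this map covers the ball of radius $c_1h$ as $\theta$ ranges over $|\theta|\le\theta_0h$. Its Jacobian is bounded. Fix $\zeta=\min\{1,c_1/(r+2)\}$.

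\emph{Step 4: many separated targets.} By the pigeonhole principle there are $cN$ stable subjects $i\in Q_0$, from distinct pairs, whose vectors $x_i-x_{\M(i)}$ lie in one set of diameter $\zeta h$. They can be selected from the unordered covariate values. By the coin property, whp their pairs include three disjoint families $I_0,I_+,I_-$, each of size at least $cN$ and contained in the pool, with the following properties.
\begin{itemize}
\item In $I_0$ and $I_+$ the type is $+1$ and the selected subject is treated.
\item In $I_-$ the type is $-1$ and the selected subject is a control.
\end{itemize}
Also, whp each of $Q_1,\dots,Q_{p+1}$ contains at least $cN$ stable treated subjects.

Let $J$ range over the sets consisting of $r-1$ pairs from $I_+$ and $r$ pairs from $I_-$, and put $s_J=\sum_{e\in J}D_e$. Then $|D_e+s_J|\le r\zeta h$ for every $e\in I_0$. Two distinct sets $J,J'$ involve at most $4r-2$ disjoint pairs. By Lemma~\ref{lem:count}, the expected number of $(J,J')$ with $|s_J-s_{J'}|\le2K\delta$ is at most
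\[
CN^{4r-2}\cdot NK^p\delta^p=CK^pN^{2r-2}.
\]
So whp this number is at most $N^{2r-3/2}$. Then, for every $F$ with $|F|\le\sqrt N$, there are at least $cN^{2r-1}$ sets $J$ that avoid $F$ and whose sums are more than $2K\delta$ apart.

\emph{Step 5: the count.} Let $i_0$ be the treated member of a pair $e\in I_0\setminus F$. For $a\ge1$, let $i_a\in Q_a$ be a stable treated subject whose pair is not in $F$. There are at least $cN^{p+2}$ such tuples $S$. By Step 3 they satisfy (i) and (ii) whenever $|\theta|\le\theta_0h$.

Consider the balls of radius $K\delta$ centered at $\tau/2-D_e-s_J$, for the sets $J$ found in Step 4. They are disjoint, and for large $N$ they lie in the ball of radius $(r+2)\zeta h\le c_1h$. If $u_{i_0}(\theta)$ falls in the ball for $J$, then (iii) holds for the pairs $\{e\}\cup J$, because
\[
\big\|\tau-2\big(D_e+u_{i_0}(\theta)+s_J\big)\big\|\le2.2K\delta .
\]
By Step 3, the set of such $\theta$ has volume at least $cN^{2r-1}(K\delta)^p=cK^ph^p/N$. Summing over $S$ gives $cK^pN^{p+1}h^p$. \qed

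\end{document}
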